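\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\def\E{\mathbb{E}}
\def\PN{\mathbb{P}_N}
\def\I{\mathbb{I}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\title{Necessary and sufficient learning rates for efficient estimation of long-term quantile treatment effects, from the center to the tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A randomized trial that records only surrogates can be combined with observational data to estimate quantile treatment effects on a long-term outcome. Double/debiased machine learning is known to be efficient for this purpose at quantile levels bounded away from zero and one, when the nuisance functions are learned at rate $o(N^{-1/4})$. We determine what is required at every level $\tau$ with $N\tau(1-\tau)\to\infty$. For black-box learners, we give an explicit condition on $\tau$ and the learning errors that is necessary and sufficient for the efficient expansion, and we find the minimax rate whenever the quantiles can be located with vanishing relative error. One estimator, which thresholds the learned tail probabilities, attains these limits without knowing the errors. For efficiency at all levels, the exact requirement on a common $L^4$ rate is $o(N^{-1/3})$ if the outcome distributions are learned in total variation, and $o(N^{-1/4})$ if they are learned in Hellinger distance. We also obtain confidence intervals and simultaneous bands over the whole range, with no conditional densities and no entropy conditions.
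\end{abstract}

\section{Introduction}

Clinical trials often end before the outcome of main interest can be measured. A common remedy is to record short-term surrogates in the trial and to learn their relation to the long-term outcome from an observational source. For average effects, this approach has been developed by Chen and Ritzwoller (2023), Athey et al.\ (2025) and Kallus and Mao (2025), among others.

Liu, Zhou, Wu and Guo (2026), henceforth LZWG, carried the approach over to the quantile treatment effect (QTE). Their main result, Theorem 4.1, concerns a fixed level $\tau$. It states that a cross-fitted doubly robust estimator is asymptotically normal and efficient if the scores are learned at rate $o(N^{-1/4})$ in $L^2$, the conditional outcome distribution is learned at the same rate in total variation, and the conditional outcome density is bounded, positive and smooth. In their application to IgA nephropathy, the estimated benefit is largest in the upper tail. Few patients lie there, so an approximation that lets $\tau$ approach zero or one is of direct interest.

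Existing theory does not say how accurate the learners must be in that case. Efficient QTE estimation with an observed outcome is treated by Firpo (2007) and Kallus, Mao and Uehara (2024). For long-term outcomes, Wang (2026) proves uniform expansions under product-rate conditions in a related transport design, and Liu, Liu, Sasaki and Zhang (2026) construct simultaneous bands under latent unconfoundedness. Both restrict $\tau$ to a fixed compact subset of $(0,1)$. In the tails, Zhang (2018) proves asymptotic normality along sequences with $\tau\to0$ and $N\tau\to\infty$, and Deuber et al.\ (2024) extrapolate to more extreme levels. These two papers assume an observed outcome and use a sieve estimator of a smooth propensity score. Lower bounds for black-box learners, in the structure-agnostic model of Balakrishnan, Kennedy and Wasserman (2023), are known for average effects (Jin and Syrgkanis 2024). We know of no such characterization for tail quantiles.

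This paper makes four contributions. First, we construct an estimator that has the efficient expansion uniformly over any set of levels on which an explicit index $\Gamma_N(\tau)$ tends to zero. At a fixed level this gives the conclusion of LZWG under weaker conditions. Second, we prove that $\Gamma_N(\tau)\to0$ is necessary for every estimator, and we identify the minimax rate. Third, we deduce exact conditions for efficiency at all levels with $N\tau(1-\tau)\to\infty$. The familiar $N^{-1/4}$ rule is then insufficient in total variation, where the threshold is $N^{-1/3}$, but it is exactly right for Hellinger errors in $L^4$. Fourth, we give confidence intervals and simultaneous bands on this range. The range cannot be enlarged, because even an ordinary sample quantile is in general not asymptotically normal when $N\tau$ stays bounded.

The usual doubly robust equation does not attain these limits. A learner with a small overall error can predict far too many tail events, and this produces a large bias. The new step in our estimator removes the excess, and we show that it increases the learner's error by at most a constant factor in all the norms considered.

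Section~\ref{sec:prelim} gives the setting, and Section~\ref{sec:eff} recalls the efficient influence function. Section~\ref{sec:est} contains the estimator and the main results. Section~\ref{sec:ex} works out three examples, and Section~\ref{sec:concl} concludes. Proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

We use the setting of LZWG. Let $T\in\{0,1\}$ be the treatment, $X$ the baseline covariates, $S=S(T)$ the surrogate and $Y=Y(T)$ the long-term outcome. Trial units have $G=1$ and observational units have $G=0$. We observe $N$ independent copies of $W=(G,T,X,S,(1-G)Y)$. Their law $P$ may depend on $N$ unless stated otherwise. Write $Z=(S,X)$, $D_t=\I(T=t)$, $\nu=\Pr(G=1)$, and $\PN$ for the sample mean. For $x\in[0,1]$, put $\bar x=\min(x,1-x)$.

The target is
\[
\Delta_\tau=q^1_\tau-q^0_\tau,\qquad q^t_\tau=\inf\{q:H_t(q)\ge\tau\},\qquad H_t(q)=\Pr\{Y(t)\le q\mid G=1\}.
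\]

\begin{assumption}[Identification]\label{a:id}
For $t=0,1$, we have $T\perp(Y(t),S(t))\mid X,G=1$ and $G\perp Y(t)\mid S(t),X,T$, and $H_t$ is continuous.
\end{assumption}

\begin{assumption}[Positivity]\label{a:pos}
For a known constant $\varepsilon\in(0,1/4]$, the scores $e(X)=\Pr(T=1\mid X,G=1)$ and $g_t(Z)=\Pr(G=1\mid Z,T=t)$ take values in $[\varepsilon,1-\varepsilon]$.
\end{assumption}

These are the randomization, missing-at-random and overlap conditions of LZWG, without their overlap condition on the observational treatment assignment. They suffice for results about the rank $H_t(\hat q)$ of an estimated quantile. To pass to the outcome scale on a set of levels $\mathcal T_N\subset(0,1)$, we need one more condition.

\begin{assumption}[Local linearity]\label{a:lin}
There are numbers $J_t(\tau)>0$ with the following property. For every $\gamma>0$ there is $\gamma'>0$ such that, for all $N$, $\tau\in\mathcal T_N$ and $t$,
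\[
|J_t(\tau)(q-q^t_\tau)-\{H_t(q)-\tau\}|\le\gamma|H_t(q)-\tau|
\quad\text{whenever }|H_t(q)-\tau|\le\gamma'\bar\tau .
\]
\end{assumption}

Assumption~\ref{a:lin} involves only the marginal laws. For fixed $P$ and $\tau$, it says that $H_t$ has a positive derivative $J_t(\tau)$ at $q_\tau^t$. It holds with $\mathcal T_N=(0,1)$ if $H_t$ has a positive differentiable density on the interval $\{0<H_t<1\}$ and $\bar H_t|H_t''|/(H_t')^2$ is bounded, because then $|d\log J_t(\tau)/d\tau|\le C/\bar\tau$. This is the condition of Cs\"org\H{o} and R\'ev\'esz (1978). It covers, for example, the normal, Student and uniform laws.

\section{Semiparametric Efficiency}\label{sec:eff}

Besides the two scores, the nuisance functions are
\[
F_t(q\mid Z)=\Pr(Y\le q\mid Z,T=t,G=0),\qquad m_t(q\mid X)=\E\{F_t(q\mid Z)\mid X,T=t,G=1\}.
\]
Put $\eta=(F_t,m_t,e,g_t)_{t=0,1}$, $e_1=e$, $e_0=1-e$ and $\alpha_t=g_t/\{(1-g_t)e_t\}$. Let $Q_t$ be the law of $(S(t),X)$ given $G=1$, and write $Q_tf=\int f\,dQ_t$. Assumptions~\ref{a:id} and \ref{a:pos} give $H_t(q)=Q_tF_t(q\mid\cdot)=Q_tm_t(q\mid\cdot)$ and
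\begin{equation}\label{eq:com}
\E\{GD_tf(Z)\}=\nu Q_t(e_tf),\qquad \E\{(1-G)D_tf(Z)\}=\nu Q_t(f/\alpha_t),
\end{equation}
with $\nu\ge\varepsilon$ and $\varepsilon\le\alpha_t\le\varepsilon^{-2}$. Define
\begin{align*}
U_t(W;q,\eta)&=G\Big[\frac{D_t}{e_t(X)}\{F_t(q\mid Z)-m_t(q\mid X)\}+m_t(q\mid X)\Big]\\
&\quad+(1-G)D_t\alpha_t(Z)\{\I(Y\le q)-F_t(q\mid Z)\},
\end{align*}
and $\psi_{t,q}=\{U_t(W;q,\eta)-GH_t(q)\}/\nu$. By Theorem 3.1 of LZWG, the efficient influence function of $\Delta_\tau$ (up to sign) and the efficiency bound are
\[
\phi_\tau=\frac{\psi_{1,q^1_\tau}}{J_1(\tau)}-\frac{\psi_{0,q^0_\tau}}{J_0(\tau)},\qquad V_\tau=\E\phi_\tau^2 .
\]
We need the size of this bound in the tails. Let $L_\tau=1/J_0(\tau)+1/J_1(\tau)$.

\begin{proposition}\label{p:var}
Under Assumptions~\ref{a:id}--\ref{a:lin}, with $m_t$ evaluated at $q_\tau^t$,
\[
\varepsilon\sum_{t=0,1}J_t(\tau)^{-2}Q_t\{m_t(1-m_t)\}\le V_\tau\le\varepsilon^{-3}\,\bar\tau L_\tau^2 .
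\]
\end{proposition}

Thus $V_\tau\asymp\bar\tau L_\tau^2$ if $Q_t\{m_t(1-m_t)\}\asymp\bar\tau$ in both arms, that is, unless the baseline covariates alone nearly determine the tail event. We say that an estimator $\check\Delta$ has the \emph{efficient expansion} along $\tau=\tau_N$ if
\begin{equation}\label{eq:eff}
\check\Delta-\Delta_\tau=-\PN\phi_\tau+o_p\big(L_\tau\sqrt{\bar\tau/N}\big).
\end{equation}
For fixed $P$ and $\tau$, this is the conclusion of Theorem 4.1 of LZWG.

\section{Estimation and inference}\label{sec:est}

\subsection{K-fold cross-fitting estimator}

We use cross-fitting as in Chernozhukov et al.\ (2018). Split the sample into a fixed number $K\ge2$ of folds of nearly equal size. For each fold, train $\hat\eta=(\hat F_t,\hat m_t,\hat e,\hat g_t)$ on the other folds. Then cut the fold into two halves. The estimates used on one half $\mathcal I$ are adjusted on the other half $\mathcal I'$, as follows.

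\begin{definition}[Tail thresholding]\label{d:trim}
Let $A=20/\varepsilon^2$, and let $\hat b_q$ stand for $\hat F_t(q\mid\cdot)$ or $\hat m_t(q\mid\cdot)$. Let $\lambda^-(q)$ be the smallest $\lambda\ge0$ such that
\[
\sum_{i\in\mathcal I'}G_iD_{ti}\{\hat b_y(Z_i)-\lambda\}_+\le A\sum_{i\in\mathcal I'}(1-G_i)D_{ti}\I(Y_i\le y)\quad\text{for all }y\ge q.
\]
Define $\lambda^+(q)$ in the same way with $1-\hat b_y$, $\I(Y_i>y)$ and all $y\le q$. Set
\[
\tilde b_q=\min\big[1,\{\hat b_q-\lambda^-(q)+\lambda^+(q)\}_+\big].
\]
\end{definition}

This is soft thresholding (Donoho and Johnstone 1994), with the threshold chosen so that the predicted number of tail events is at most a multiple of the observed number. Since $\lambda^-$ is nonincreasing and $\lambda^+$ is nondecreasing, it preserves monotonicity in $q$. Let $\tilde\eta_i=(\tilde F_t,\tilde m_t,\hat e,\hat g_t)$ be the estimates attached to the half that contains $i$, and let $\hat\nu=\PN G$.

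\begin{definition}[Thresholded doubly robust estimator]
Let $\hat H_t(q)=(N\hat\nu)^{-1}\sum_{i=1}^NU_t(W_i;q,\tilde\eta_i)$, and put
\[
\hat q^t_\tau=\begin{cases}\inf\{q:\hat H_t(q)\ge\tau\},&\tau\le1/2,\\ \sup\{q:\hat H_t(q)\le\tau\},&\tau>1/2,\end{cases}
\qquad\hat\Delta_\tau=\hat q_\tau^1-\hat q_\tau^0 .
\]
\end{definition}

Without thresholding, $\hat H_t(q)=\tau$ is the first-order condition for the objective of LZWG.

\subsection{Asymptotic properties}

Fix $p\in[2,\infty)$ and $\kappa\in\{1,2\}$, and let $\|\cdot\|_p$ denote the $L^p(Q_t)$ norm. For probabilities $x,y$, put
\[
\varrho_\kappa(x,y)=\max\big\{|x^{1/\kappa}-y^{1/\kappa}|,\ |(1-x)^{1/\kappa}-(1-y)^{1/\kappa}|\big\}.
\]

\begin{assumption}[Learning errors]\label{a:learn}
There are numbers $r_1,r_2,\delta_1,\delta_2\in(0,1]$, depending on $N$, such that with probability tending to one, for every fold and $t=0,1$:
\begin{itemize}
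\item[\textbf{(B1)}] $\hat e$ and $\hat g_t$ take values in $[\varepsilon,1-\varepsilon]$, while $\hat F_t$ and $\hat m_t$ take values in $[0,1]$ and are nondecreasing in $q$;
\item[\textbf{(B2)}] $\|\hat g_t-g_t\|_p\le r_1$ and $\|\hat e-e\|_p\le r_2$;
\item[\textbf{(B3)}] for all $q$, $\|\varrho_\kappa\{\hat F_t(q\mid\cdot),F_t(q\mid\cdot)\}\|_p\le\delta_1$ and $\|\varrho_\kappa\{\hat m_t(q\mid\cdot),m_t(q\mid\cdot)\}\|_p\le\delta_2$.
\end{itemize}
\end{assumption}

For $\kappa=1$, (B3) follows from an $L^p$ bound on the total variation distance between the conditional laws. For $\kappa=2$, it follows from an $L^p$ bound on their Hellinger distance $\{\int(\sqrt{d\hat F}-\sqrt{dF})^2\}^{1/2}$. By \eqref{eq:com}, $\|\cdot\|_p$ is at most a constant times the $L^p(P)$ norm. The estimator does not use $p$, $\kappa$ or the four error bounds.

Put $r_*=\max(r_1,r_2,\delta_1,\delta_2)$ and, for $0<v\le1$,
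\begin{equation}\label{eq:omega}
\omega_j(v)=v\max_{v\le u\le1}\ \min\{1,r_ju^{-1/p}\}\,\min\{1,\delta_ju^{-1/p}(u/v)^{1/\kappa}\},\qquad\Omega=\omega_1+\omega_2 .
\end{equation}
Up to constants, $\omega_j(v)$ is the largest bias that the $j$th pair of errors can cause in a tail of probability $v$. The variable $u$ is the size of a subpopulation on which both the errors and the tail events are concentrated. Our results are stated in terms of the index
\begin{equation}\label{eq:Gamma}
\Gamma_N(\tau)=\frac1{\sqrt{N\bar\tau}}+\frac{r_*}{\bar\tau^{1/p}}+\sqrt{\frac N{\bar\tau}}\;\Omega(\bar\tau).
\end{equation}

\begin{theorem}[Asymptotic properties of $\hat\Delta_\tau$]\label{t:upper}
Let Assumptions~\ref{a:id}, \ref{a:pos} and \ref{a:learn} hold.
\begin{itemize}
\item[(i)] If $\sup_{\tau\in\mathcal T_N}\Gamma_N(\tau)\to0$, then for $t=0,1$,
\[
\sup_{\tau\in\mathcal T_N}\sqrt{N/\bar\tau}\,\big|H_t(\hat q_\tau^t)-\tau+\PN\psi_{t,q_\tau^t}\big|=o_p(1).
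\]
\item[(ii)] If in addition Assumption~\ref{a:lin} holds, then $\hat\Delta_\tau$ has the efficient expansion \eqref{eq:eff} along every sequence $\tau\in\mathcal T_N$. If also $\liminf V_\tau/(\bar\tau L_\tau^2)>0$, then
\[
\sqrt{N/V_\tau}\,(\hat\Delta_\tau-\Delta_\tau)\xrightarrow{d}\mathcal N(0,1).
\]
\item[(iii)] Along any sequence with $N\bar\tau\to\infty$ and $\Omega(\bar\tau)=o(\bar\tau)$, whether or not $\Gamma_N(\tau)\to0$,
\[
H_t(\hat q_\tau^t)-\tau=O_p\big\{\sqrt{\bar\tau/N}+\Omega(\bar\tau)\big\}.
\]
\end{itemize}
\end{theorem}

At a fixed level, $\Gamma_N(\tau)\to0$ means that $r_*\to0$ and $r_1\delta_1+r_2\delta_2=o(N^{-1/2})$. Conditions (A1), (A2) and (A5) of LZWG give this with $p=2$ and $\kappa=1$, provided $\hat m_t$ converges at the same rate as $\hat F_t$. That rate is required in their discussion, although it is not listed in their assumption. Their (A3) and (A4) give Assumption~\ref{a:lin} and $V_\tau>0$. Part (ii) therefore yields their conclusion under their hypotheses. It also shows that their three conditions on the conditional density can be replaced by one derivative of the continuous marginal $H_t$ at one point.

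We next show that the condition on $\Gamma_N$ cannot be weakened, in the structure-agnostic model of Balakrishnan et al.\ (2023). Given $\tau$ and the error bounds, let $\mathcal P_N$ be the set of pairs $(P,\hat\eta)$, with $\hat\eta$ nonrandom, such that
\begin{itemize}
\item Assumptions~\ref{a:id} and \ref{a:pos} and conditions (B1)--(B3) hold;
\item each $H_t$ is supported on $[0,1]$, with a density that lies in $[1/2,2]$ and is constant within distance $\bar\tau/8$ of $q_\tau^t$.
\end{itemize}
Assumption~\ref{a:lin} holds throughout $\mathcal P_N$, with $L_\tau\asymp1$. An estimator is any function of the sample and of $\hat\eta$. It may depend on $\tau$, $p$, $\kappa$ and the error bounds.

\begin{theorem}[Necessity and minimax rate]\label{t:lower}
Suppose that $\delta_1\le\delta_2$.
\begin{itemize}
\item[(i)] Let $N\bar\tau\to\infty$. There is an estimator with the efficient expansion along every sequence $(P,\hat\eta)\in\mathcal P_N$ if and only if $\Gamma_N(\tau)\to0$.
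\item[(ii)] There is $c>0$ such that, whenever $N\bar\tau\ge1$, every estimator $\check\Delta$ satisfies
\[
\sup_{\mathcal P_N}\ \Pr\Big[|\check\Delta-\Delta_\tau|\ge c\big\{\sqrt{\bar\tau/N}+\Omega(\bar\tau)\big\}\Big]\ge\frac14 .
\]
\end{itemize}
Both statements remain true if (B3) is strengthened to the corresponding total variation or Hellinger bound.
\end{theorem}

The restriction $\delta_1\le\delta_2$ is natural because $\hat m_t$ is usually computed from $\hat F_t$. When $N\bar\tau\to\infty$ and $\Omega(\bar\tau)=o(\bar\tau)$, Theorem~\ref{t:upper}(iii) shows that $\hat\Delta_\tau$ attains the rate in (ii) over $\mathcal P_N$. When $\Omega(\bar\tau)\neq o(\bar\tau)$, no estimator has error $o_p(\bar\tau)$ uniformly over $\mathcal P_N$.

\begin{corollary}[Efficiency at all levels]\label{c:all}
We have $\Gamma_N(\tau)\to0$ along every sequence with $N\bar\tau\to\infty$ if and only if
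\begin{equation}\label{eq:all}
r_*=O(N^{-1/p})\qquad\text{and}\qquad r_j\,\delta_j^{\kappa/2}=o(N^{-1/2}),\quad j=1,2 .
\end{equation}
\end{corollary}

Table~\ref{tab} shows what this means when the four errors have a common rate. Each entry is sufficient for $\hat\Delta_\tau$ and necessary for any estimator.

\begin{table}[ht]
\centering
\caption{Necessary and sufficient common learning rate for the efficient expansion.}\label{tab}
\begin{tabular}{llcc}
\toprule
Outcome error & Norm & Fixed $\tau$ & All $\tau$ with $N\bar\tau\to\infty$\\
\midrule
Total variation & $2\le p<3$ & $o(N^{-1/4})$ & $O(N^{-1/p})$\\
 & $p\ge3$ & $o(N^{-1/4})$ & $o(N^{-1/3})$\\
Hellinger & $2\le p<4$ & $o(N^{-1/4})$ & $O(N^{-1/p})$\\
 & $p\ge4$ & $o(N^{-1/4})$ & $o(N^{-1/4})$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
The Hellinger condition need not be more demanding than the usual one. Suppose that $Y$ is a regression function of $Z$ plus independent noise whose law is known and has finite Fisher information. The Hellinger error of the plug-in $\hat F_t$ is then at most a constant times the regression error. Over standard smoothness classes, the optimal regression rate is the same in $L^4$ as in $L^2$ (Stone 1982).
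\end{remark}

\subsection{Variance estimation and confidence bands}

LZWG estimate $J_t$ through a conditional density. We instead use a difference quotient, as in Siddiqui (1960).

\begin{definition}[Variance estimator]
Let $d(v)=v(Nv)^{-1/4}$. With $d=d(\bar\tau)$, define
\[
\frac1{\hat J_t(\tau)}=\frac{\hat q^t_{\tau+d}-\hat q^t_{\tau-d}}{2d},\qquad
\hat\phi_{\tau,i}=\sum_{t=0,1}(2t-1)\frac{U_t(W_i;\hat q_\tau^t,\tilde\eta_i)-G_i\tau}{\hat\nu\hat J_t(\tau)},
\]
and put $\hat V_\tau=N^{-1}\sum_i\hat\phi_{\tau,i}^2$ and $\hat L_\tau=1/\hat J_0(\tau)+1/\hat J_1(\tau)$.
\end{definition}

For the band, let $w$ be positive and continuous on $(0,1/2]$, with $w(v)/\sqrt{v\log\log(1/v)}\to\infty$ as $v\downarrow0$. Such weights are classical for the ordinary empirical process (O'Reilly 1974). Let $\xi_1,\dots,\xi_N$ be independent uniform signs, independent of the data. Let $\hat c$ be the $(1-\alpha)$-quantile, given the data, of
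\[
\sup_{\tau\in\mathcal T_N}\frac{|N^{-1/2}\sum_i\xi_i\hat\phi_{\tau,i}|}{\hat L_\tau w(\bar\tau)} .
\]

\begin{theorem}[Confidence intervals and bands]\label{t:ci}
Let Assumptions~\ref{a:id}--\ref{a:lin} and \ref{a:learn} hold, and let $\sup_{\mathcal T_N}\Gamma_N\to0$.
\begin{itemize}
\item[(i)] Along any sequence $\tau\in\mathcal T_N$ with $\liminf V_\tau/(\bar\tau L_\tau^2)>0$, we have $\hat V_\tau/V_\tau\xrightarrow{p}1$. The interval $\hat\Delta_\tau\pm z_{1-\alpha/2}(\hat V_\tau/N)^{1/2}$ has limiting coverage $1-\alpha$.
\item[(ii)] Let $P$ be fixed, with $V_\tau>0$ for some $\tau$, and let $\mathcal T_N=[\tau_*,1-\tau_*]$ with $\tau_*\to0$. Then
\[
\Pr\big\{|\hat\Delta_\tau-\Delta_\tau|\le\hat c\,\hat L_\tau w(\bar\tau)/\sqrt N\ \text{ for all }\tau\in\mathcal T_N\big\}\to1-\alpha .
\]
\end{itemize}
\end{theorem}

Under \eqref{eq:all}, $N\tau_*$ may diverge arbitrarily slowly. Where $V_\tau\asymp\bar\tau L_\tau^2$, the band is wider than the pointwise interval by a factor of order $w(\bar\tau)/\sqrt{\bar\tau}$, which can be taken to be an iterated logarithm of $1/\bar\tau$.

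\section{Examples}\label{sec:ex}

\paragraph{Errors in $L^2$.} Let $p=2$, as in LZWG. If $v\ge r_*^2$, the maximum in \eqref{eq:omega} is attained at $u=v$, and $\omega_j(v)=r_j\delta_j$. Hence $\Gamma_N(\tau)\to0$ exactly when
\[
\bar\tau\gg\max\{N^{-1},\ r_*^2,\ Nr_1^2\delta_1^2,\ Nr_2^2\delta_2^2\}.
\]
For a common rate $N^{-3/10}$, the efficient levels are those with $\bar\tau\gg N^{-1/5}$.

\paragraph{The hardest levels need not be the most extreme.} Keep the common rate $r=N^{-3/10}$, but let $p=4$ and $\kappa=1$. For $v\ge r^4$, the maximum in \eqref{eq:omega} is attained at $u=\min\{1,(v/r)^{4/3}\}$, and $\omega_j(v)=\min(r^2,r^{4/3}v^{2/3})$. At $\tau=N^{-b}$ with $0<b<1$, efficiency is therefore possible if $b<1/5$ or $b>3/5$, and impossible if $1/5\le b\le3/5$. With $\kappa=2$ and the same rate, \eqref{eq:all} holds and all these levels are efficient.

\paragraph{Failure without thresholding.} Let $X$ and $S$ be constant, and let $G$, $T$ and $Y$ be independent, with $G,T$ fair coins and $Y$ uniform on $[0,1]$. With $r=N^{-3/10}$, take $\hat e=1/2$, $\hat g_t/(1-\hat g_t)=1+r$, and
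\[
\hat F_t=\hat m_t=(1-r^2)\,\mathrm{Unif}[0,1]+r^2\,\mathrm{Unif}[-1,0].
\]
The score and Hellinger errors are $O(r)$, so \eqref{eq:all} holds with $p=4$ and $\kappa=2$. Without thresholding, $\hat H_t=k\check H_t-(k-1)\hat F_t$, where $\check H_t$ is the empirical distribution function in observational arm $t$ and $k=1+r+O_p(N^{-1/2})$. When $k>1$, this is positive only if $k\check H_t(q)>(k-1)r^2$. Every estimated lower quantile is thus at least $\{1+o_p(1)\}N^{-9/10}$. At $\tau=N^{-19/20}$, its ratio to the true quantile diverges, whereas the thresholded estimator is efficient.

\section{Conclusion}\label{sec:concl}

The index $\Gamma_N(\tau)$ decides whether a long-term QTE can be estimated efficiently from black-box learners of given accuracy. At a fixed level it reduces to consistency and the product-rate condition. In the tails it depends on how accuracy is measured, and thresholding the learned tail probabilities gives an estimator that is optimal for each measure considered.

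The lower bounds concern procedures that know only the error bounds. Further structure, such as H\"older smoothness, can permit higher-order corrections (Zhang, Liu and Zhang 2026). We have not studied levels with $N\bar\tau$ bounded or finite-sample performance, and the constant $A$ was chosen for convenience of proof.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Athey, S., Chetty, R., Imbens, G.\ W.\ and Kang, H.\ (2025). The surrogate index: Combining short-term proxies to estimate long-term treatment effects more rapidly and precisely. \emph{Rev.\ Econ.\ Stud.}, rdaf087.

Balakrishnan, S., Kennedy, E.\ H.\ and Wasserman, L.\ (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Bousquet, O.\ (2002). A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C.\ R.\ Math.} 334, 495--500.

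Chen, J.\ and Ritzwoller, D.\ M.\ (2023). Semiparametric estimation of long-term treatment effects. \emph{J.\ Econometrics} 237, 105545.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W.\ and Robins, J.\ (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econom.\ J.} 21, C1--C68.

Cs\"org\H{o}, M.\ and R\'ev\'esz, P.\ (1978). Strong approximations of the quantile process. \emph{Ann.\ Statist.} 6, 882--894.

Davydov, Yu.\ A., Lifshits, M.\ A.\ and Smorodina, N.\ V.\ (1998). \emph{Local Properties of Distributions of Stochastic Functionals}. American Mathematical Society.

Deuber, D., Li, J., Engelke, S.\ and Maathuis, M.\ H.\ (2024). Estimation and inference of extremal quantile treatment effects for heavy-tailed distributions. \emph{J.\ Amer.\ Statist.\ Assoc.} 119, 2206--2216.

Donoho, D.\ L.\ and Johnstone, I.\ M.\ (1994). Ideal spatial adaptation by wavelet shrinkage. \emph{Biometrika} 81, 425--455.

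Firpo, S.\ (2007). Efficient semiparametric estimation of quantile treatment effects. \emph{Econometrica} 75, 259--276.

Jin, J.\ and Syrgkanis, V.\ (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

Kallus, N.\ and Mao, X.\ (2025). On the role of surrogates in the efficient estimation of treatment effects with limited outcome data. \emph{J.\ R.\ Stat.\ Soc.\ B} 87, 480--509.

Kallus, N., Mao, X.\ and Uehara, M.\ (2024). Localized debiased machine learning: Efficient inference on quantile treatment effects and beyond. \emph{J.\ Mach.\ Learn.\ Res.} 25(16), 1--59.

Liu, N., Liu, Y., Sasaki, Y.\ and Zhang, Y.\ (2026). Long-term quantile treatment effects with combined experimental and observational data. arXiv:2611.22984.

Liu, Z., Zhou, N., Wu, P.\ and Guo, X.\ (2026). Double/debiased machine learning of quantile treatment effects on long-term outcomes in clinical trials. arXiv:2605.14275.

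O'Reilly, N.\ E.\ (1974). On the weak convergence of empirical processes in sup-norm metrics. \emph{Ann.\ Probab.} 2, 642--651.

Robins, J., Tchetgen Tchetgen, E., Li, L.\ and van der Vaart, A.\ (2009). Semiparametric minimax rates. \emph{Electron.\ J.\ Stat.} 3, 1305--1321.

Siddiqui, M.\ M.\ (1960). Distribution of quantiles in samples from a bivariate population. \emph{J.\ Res.\ Nat.\ Bur.\ Standards B} 64, 145--150.

Stone, C.\ J.\ (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann.\ Statist.} 10, 1040--1053.

van der Vaart, A.\ W.\ and Wellner, J.\ A.\ (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Wang, P.\ (2026). Efficient transported distributional and quantile treatment effects with surrogate-assisted missing primary outcomes. arXiv:2605.02154.

Zhang, Yichong (2018). Extremal quantile treatment effects. \emph{Ann.\ Statist.} 46, 3707--3740.

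Zhang, Yulin, Liu, L.\ and Zhang, Z.\ (2026). Higher-order debiased estimators for general treatment models. arXiv:2606.01706.

\endgroup

\appendix
\section{Proofs}

Constants $c,C>0$ depend only on $\varepsilon$, $p$ and $K$. A number is \emph{dyadic} if it equals $2^{-k}$ for an integer $k\ge0$. Outer expectations are used where needed. When an arm $t$ is fixed, we write $Q,H,F_q,m_q,\psi_q$ for $Q_t,H_t,F_t(q\mid\cdot),m_t(q\mid\cdot),\psi_{t,q}$.

Replacing $\I(Y\le q),F_q,m_q,H(q)$ by their complements changes only the sign of $\psi_q$. Definition~\ref{d:trim} and (B3) have the same symmetry. Every statement about the lower tail therefore has a counterpart for the upper tail, with the same proof.

\subsection{Proof of Proposition~\ref{p:var}}

At $q=q^t_\tau$, the function $\nu\psi_q$ is the sum of
\[
GD_t(F_q-m_q)/e_t,\qquad(1-G)D_t\alpha_t\{\I(Y\le q)-F_q\},\qquad G(m_q-\tau).
\]
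The first two terms, over both arms, have disjoint supports and mean zero given $(G,T,X)$. The third is a function of $(G,X)$. By \eqref{eq:com}, the three second moments are $\nu Q\{(F_q-m_q)^2/e_t\}$, $\nu Q\{\alpha_tF_q(1-F_q)\}$ and $\nu Q(m_q-\tau)^2$. Both bounds now follow from
\[
Q(F_q-m_q)^2+Q\{F_q(1-F_q)\}=Q\{m_q(1-m_q)\}=\tau(1-\tau)-Q(m_q-\tau)^2 .\tag*{$\square$}
\]

\subsection{Three lemmas}

\begin{lemma}[Bias]\label{l:bias}
The function $\omega_j(v)$ is nondecreasing, and $\omega_j(v)/v$ is nonincreasing. Let $a,b,b'$ be $[0,1]$-valued functions and put $h=|b^{1/\kappa}-(b')^{1/\kappa}|$. If $\|a\|_p\le r_j$, $\|h\|_p\le C\delta_j$ and $Q(b+b')\le Cv$, then $Q(a|b-b'|)\le C'\omega_j(v)$.
\end{lemma}

\begin{proof}
For $0<u\le1$, put $x_u=\min(1,v/u)$ and
\[
\Theta(u)=u\min(1,r_ju^{-1/p})\min\big(x_u,\ \delta_ju^{-1/p}x_u^{1-1/\kappa}\big).
\]
The maximum of $\Theta$ over $[v,1]$ is $\omega_j(v)$. On $(0,v]$, $\Theta$ is nondecreasing because $p\ge2$. Hence $\omega_j(v)=\max_{(0,1]}\Theta$, which is nondecreasing in $v$. The claim about $\omega_j(v)/v$ is immediate from \eqref{eq:omega}.

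With $x=\max(b,b')$, we have $|b-b'|\le\kappa\min(x,hx^{1-1/\kappa})$. Define $u$ pointwise by
\[
1/u=\max\{1,(a/r_j)^p,(h/\delta_j)^p,x/v\}.
\]
Then $a\le\min(1,r_ju^{-1/p})$, $h\le\delta_ju^{-1/p}$ and $x\le x_u$. It follows that $a|b-b'|\le\kappa\Theta(u)/u\le2\omega_j(v)/u$. Finally, $Q(1/u)\le2+C^p+C$.
\end{proof}

The next lemma shows that thresholding reduces the predicted tail mass to the right order while keeping the error bound.

\begin{lemma}[Thresholding]\label{l:trim}
Condition on training data for which (B1) and (B3) hold. Let $(b,\delta)$ be $(F,\delta_1)$ or $(m,\delta_2)$, and let $v_0\in[1/N,1/2]$ be dyadic. With probability at least $1-Ce^{-cNv_0}$ over $\mathcal I'$,
\begin{align}
Q\tilde b_q&\le C\max\{H(q),v_0\}&&\text{for all $q$ with }H(q)\le1/2,\label{eq:mass}\\
\|\tilde b_q^{1/\kappa}-b_q^{1/\kappa}\|_p&\le C\delta&&\text{for all $q$ with }v_0\le H(q)\le1/2.\label{eq:err}
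\end{align}
\end{lemma}

\begin{proof}
Write the constraint defining $\lambda^-$ as $\mathbb S(y,\lambda)\le A\,\mathbb M(y)$, and put $\mu=\nu|\mathcal I'|\ge cN$. Both sums have independent $[0,1]$-valued terms. By \eqref{eq:com},
\[
\varepsilon\mu Q(\hat b_y-\lambda)_+\le\E\mathbb S(y,\lambda)\le\mu Q(\hat b_y-\lambda)_+,\qquad
\varepsilon^2\mu H(y)\le\E\mathbb M(y)\le\mu H(y)/\varepsilon .
\]
Let $v$ range over the dyadic numbers in $[v_0,1/2]$. Let $y_v^-$ and $y_v^+$ be the smallest and largest solutions of $H(y)=v$.

\emph{Step 1: two nonrandom thresholds.} Put $\theta=p/\kappa\ge1$ and $h_y=|\hat b_y^{1/\kappa}-b_y^{1/\kappa}|$. Since $\hat b_y\le2b_y+2h_y^\kappa$ and $(x-\lambda)_+\le x^\theta\lambda^{1-\theta}$ for $x\ge0$ and $\lambda>0$,
\[
Q(\hat b_y-\lambda)_+\le2H(y)+2^\theta\delta^p\lambda^{1-\theta}.
\]
Define, with $\inf\emptyset=\infty$,
\[
\Lambda_v=\min\big[1,\ \inf\{\lambda>0:2^\theta\delta^p\le v\lambda^{\theta-1}\}\big].
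\]
Then $\Lambda_v$ is nonincreasing in $v$, $Q(\hat b_y-\Lambda_v)_+\le2H(y)+v$, and
\begin{equation}\label{eq:Lam}
v\lambda^{\theta-1}\le2^\theta\delta^p\quad\text{for }0<\lambda\le\Lambda_v .
\end{equation}
Next let $C_0=8A/\varepsilon^2$. If $Q\hat b_{y_v^+}>C_0v$, choose $\lambda_v$ with $Q(\hat b_{y_v^+}-\lambda_v)_+=C_0v$.

\emph{Step 2: a good event.} Apply Chernoff's bounds and sum over $v$. With probability at least $1-Ce^{-cNv_0}$, we have $\sum_{\mathcal I'}G_iD_{ti}\le2\mu$ and, for every $v$,
\begin{gather*}
\mathbb M(y_v^-)\ge\varepsilon^2\mu v/2,\qquad\mathbb M(y_v^+)\le2\mu v/\varepsilon,\\
\mathbb S(y_{2v}^+,\Lambda_v)\le10\mu v\ \ (\text{if }v\le1/4),\qquad
\mathbb S(y_v^+,\lambda_v)\ge4A\mu v/\varepsilon\ \ (\text{if $\lambda_v$ is defined}).
\end{gather*}
Work on this event and on its counterpart for the upper tail. For $v\le1/4$ and $y\in[y_v^-,y_{2v}^+]$, monotonicity gives $\mathbb S(y,\Lambda_v)\le10\mu v\le A\mathbb M(y)$. For $y\ge y_{1/2}^-$, we have $\mathbb S(y,0)\le2\mu\le A\mathbb M(y)$. Hence $\lambda^-(q)\le\Lambda_v$ when $H(q)\ge v$, and $\lambda^-(q)=0$ when $H(q)\ge1/2$. By symmetry, $\lambda^+(q)=0$ when $H(q)\le1/2$. For such $q$, therefore, $\tilde b_q=\{\hat b_q-\lambda^-(q)\}_+$.

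\emph{Step 3: mass.} If $\lambda_v$ is defined, then $\mathbb S(y_v^+,\lambda_v)>A\mathbb M(y_v^+)$, so $\lambda^-(y_v^+)\ge\lambda_v$. Whether or not it is defined, $Q\tilde b_{y_v^+}\le C_0v$. Monotonicity of $\tilde b_q$ in $q$ gives \eqref{eq:mass}.

\emph{Step 4: error.} Let $v\le H(q)\le\min(2v,1/2)$ and $\lambda=\lambda^-(q)\le\Lambda_v$. We may assume $\lambda>0$. Since $\max(0,\hat b_q^{1/\kappa}-\lambda^{1/\kappa})\le\tilde b_q^{1/\kappa}\le\hat b_q^{1/\kappa}$,
\[
|\tilde b_q^{1/\kappa}-b_q^{1/\kappa}|\le h_q+\min(b_q,\lambda)^{1/\kappa}.
\]
By \eqref{eq:Lam}, $Q\{\min(b_q,\lambda)^\theta\}\le2v\lambda^{\theta-1}\le2^{\theta+1}\delta^p$. This proves \eqref{eq:err}.
\end{proof}

Say that a class $\mathcal F$ has \emph{mass $v$} if its members have the form $\sum_{l=1}^k\pm f_{l,q_l}$, with $k\le C$, where each family $(f_{l,q})_q$ is indexed by an interval, is nondecreasing or nonincreasing in $q$, and satisfies $0\le f_{l,q}\le C$ and $Pf_{l,q}\le Cv$.

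\begin{lemma}[Maximal inequality]\label{l:max}
If $\mathcal F$ has mass $v$, $nv\ge c$ and $\sup_{\mathcal F}Pf^2\le s^2v$, then
\[
\E\sup_{\mathcal F}|(\mathbb P_n-P)f|\le C\sqrt{v/n}\,\min\{1,\ s^{1/2}+(nv)^{-1/4}\}.
\]
\end{lemma}

\begin{proof}
Always $Pf^2\le Cv$. So it suffices to prove the bound $C\sqrt{sv/n}$ when $(nv)^{-1/2}\le s\le C$. Partition the index set of each family into intervals according to the integer part of $Pf_{l,q}/x^2$. On each interval, the pointwise infimum and supremum form a bracket of $L^1$ size at most $x^2$, by monotone convergence. Its $L^2$ size is at most $Cx$. Thus $\log N_{[\,]}(x,\mathcal F,L^2(P))\le C\log(2+v/x^2)$.

Lemma 3.4.2 of van der Vaart and Wellner (1996) states that, if $Pf^2<\sigma^2$ and $|f|\le M$ on $\mathcal F$, then
\[
\sqrt n\,\E\sup_{\mathcal F}|(\mathbb P_n-P)f|\le C\mathcal J\Big(1+\frac{M\mathcal J}{\sigma^2\sqrt n}\Big),\qquad
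\mathcal J=\int_0^\sigma\sqrt{1+\log N_{[\,]}(x,\mathcal F,L^2(P))}\,dx .
\]
For $\sigma=2s\sqrt v$ we have $\mathcal J\le Cs\{v\log(2+1/s)\}^{1/2}$. Since $n^{-1/2}\le s\sqrt v$, the bound is at most $Cs\sqrt v\log(2+1/s)\le C\sqrt{sv}$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:upper}}

Fix $t$. For part (iii), take $\mathcal T_N=\{\tau\}$. Let $\tau_*=\inf_{\mathcal T_N}\bar\tau$, so that $N\tau_*\to\infty$. Choose a dyadic $v_0\asymp(N\tau_*)^{1/4}/N$. Then $Nv_0\to\infty$, and
\begin{equation}\label{eq:v0}
v_0\le C\sqrt{v/N}\,(Nv)^{-1/4}\quad\text{for }v\ge\tau_* .
\end{equation}
For each half $\mathcal I$, consider the event that its learners satisfy (B1)--(B3) and that the conclusions of Lemma~\ref{l:trim} hold in both tails. This event depends only on data outside $\mathcal I$. The intersection $\mathcal E$ of these $2K$ events has probability tending to one.

Let $\tilde\psi_q=\{U_t(W;q,\tilde\eta)-GH(q)\}/\nu$, and let $\PN\tilde\psi_q$ be its cross-fitted average. Then
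\begin{equation}\label{eq:ratio}
\hat H(q)-H(q)=(\nu/\hat\nu)\,\PN\tilde\psi_q,\qquad\nu/\hat\nu=1+O_p(N^{-1/2}).
\end{equation}

\emph{Step 1: conditional bias and variance.} Condition on the data outside $\mathcal I$, on its good event. By \eqref{eq:com} and $Q(F_q\mid X)=m_q$, we have the doubly robust identity (compare Wang 2026, Proposition 4.2)
\begin{equation}\label{eq:dr}
P\tilde\psi_q=Q\Big\{\Big(\frac{e_t}{\hat e_t}-\frac{\hat\alpha_t}{\alpha_t}\Big)(\tilde F_q-F_q)\Big\}+Q\Big\{\Big(\frac{e_t}{\hat e_t}-1\Big)(m_q-\tilde m_q)\Big\}.
\end{equation}
The first weight equals $(e_t/\hat e_t)[1-\hat g_t(1-g_t)/\{g_t(1-\hat g_t)\}]$, so its absolute value is at most $C|\hat g_t-g_t|$. That of the second is at most $C|\hat e-e|$.

Let $\tau_*\le v\le1$ and $H(q)\le\min(v,1/2)$. If $H(q)\ge v_0$, apply Lemma~\ref{l:bias} with \eqref{eq:mass} and \eqref{eq:err}. Otherwise use \eqref{eq:mass} alone. This gives
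\begin{equation}\label{eq:bias}
|P\tilde\psi_q|\le C\{\Omega(v)+v_0\}.
\end{equation}
Changing first the scores and then the outcome functions, we also get
\begin{align}
P(\tilde\psi_q-\psi_q)^2&\le CQ\big\{(|\hat e-e|+|\hat g_t-g_t|)(F_q+m_q)+(\tilde F_q-F_q)^2+(\tilde m_q-m_q)^2\big\}\notag\\
&\le C(r_*v^{1-1/p}+v_0).\label{eq:var}
\end{align}
The last line uses Lemma~\ref{l:trim}, the bound $(\tilde b-b)^2\le2|\tilde b^{1/\kappa}-b^{1/\kappa}|(\tilde b+b)$, and H\"older's inequality in the form $Q(|f|b)\le\|f\|_p(Qb)^{1-1/p}$ for $0\le b\le1$. By symmetry, the final bounds in \eqref{eq:bias} and \eqref{eq:var} hold whenever $\bar H(q)\le v$.

\emph{Step 2: empirical processes.} For dyadic $v\in[\tau_*,1]$, define
\begin{gather*}
R_1(v)=\sup_{\bar H(q)\le v}|\PN\psi_q|,\qquad
R_2(v)=\sum_{\mathcal I}\sup_{\bar H(q)\le v}|(\mathbb P_{\mathcal I}-P)(\tilde\psi_q-\psi_q)|,\\
R_3(v)=\sup_{q,q'}|\PN(\psi_q-\psi_{q'})| .
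\end{gather*}
The last supremum is over pairs with $|H(q)-H(q')|\le d(v)$ that lie both in $\{H\le v\}$ or both in $\{1-H\le v\}$. After separating the two tails, each of these classes has mass $v$; for $R_2$ this uses \eqref{eq:mass}. Moreover, $P(\psi_q-\psi_{q'})^2\le C|H(q)-H(q')|$. Lemma~\ref{l:max}, \eqref{eq:v0} and \eqref{eq:var} give $\E R_1(v)\le C\sqrt{v/N}$ and
\begin{equation}\label{eq:R}
\E\{R_2(v)\I_{\mathcal E}+R_3(v)\}\le C\sqrt{v/N}\,\min\big\{1,\ (r_*v^{-1/p})^{1/4}+(Nv)^{-1/16}\big\}.
\end{equation}
Under the hypothesis of (i), $r_*\tau_*^{-1/p}\to0$. Summing geometric series over dyadic $v\ge\tau_*$ yields
\begin{equation}\label{eq:unif}
\max_v\frac{R_1(v)}{d(v)}=o_p(1),\qquad\max_v\frac{R_2(v)+R_3(v)}{\sqrt{v/N}}=o_p(1).
\end{equation}

\emph{Step 3: inversion.} By symmetry, consider $\tau\in\mathcal T_N$ with $\tau\le1/2$. Let $v$ be the dyadic number in $[2\tau,4\tau)$, so that $\Omega(v)\le4\Omega(\tau)$. Put $d=d(\tau)$, $x=\PN\psi_{q_\tau}$ and
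\[
y=\sup_{|H(q)-\tau|\le d}|\hat H(q)-H(q)-x|,\qquad z=\sup_{H(q)\le2\tau}|\hat H(q)-H(q)| .
\]
By \eqref{eq:v0}, \eqref{eq:ratio}, \eqref{eq:bias} and \eqref{eq:unif}, uniformly in $\tau$, we have $|x|+z=o_p(d)$ and $y=o_p(\sqrt{\tau/N})$. Hence, with probability tending to one, $|x|+y<d<\tau$ and $z\le d$ for all these $\tau$.

On this event, $H(q)<\tau-x-y$ implies $\hat H(q)<\tau$. This follows from the definition of $z$ if $H(q)<\tau-d$, and from that of $y$ otherwise. Also, $\hat H(q)\ge\tau$ at any $q$ with $H(q)=\tau-x+y$. Since $H$ is continuous, $|H(\hat q_\tau)-\tau+x|\le y$. This proves (i), and it shows that
\begin{equation}\label{eq:rank}
\sup_{\tau\in\mathcal T_N}|H(\hat q_\tau)-\tau|/d(\bar\tau)=o_p(1).
\end{equation}

\emph{Step 4: parts (ii) and (iii).} By \eqref{eq:rank} and Assumption~\ref{a:lin}, uniformly on $\mathcal T_N$,
\begin{equation}\label{eq:qexp}
J_t(\tau)(\hat q_\tau-q_\tau)=-\{1+o_p(1)\}\PN\psi_{q_\tau}+o_p(\sqrt{\bar\tau/N}).
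\end{equation}
Along a sequence, $\PN\psi_{q_\tau}=O_p(\sqrt{\bar\tau/N})$, so \eqref{eq:eff} follows. Under the variance condition, $NV_\tau/L_\tau^2\to\infty$. Since $|\phi_\tau|\le CL_\tau$, Lindeberg's theorem gives the normal limit.

For (iii), the bound on $\E R_1$, together with \eqref{eq:bias} and \eqref{eq:R}, gives $z=O_p\{\sqrt{\tau/N}+\Omega(\tau)\}=o_p(\tau)$. The argument of Step 3, with $x=0$ and $d=\tau/2$, shows that $|H(\hat q_\tau)-\tau|\le z$ when $z<\tau/2$. \qed

\subsection{Proof of Theorem~\ref{t:lower}}

Sufficiency in (i) follows from Theorem~\ref{t:upper}(ii). For the lower bounds we use mixtures over random signs, in the manner of Robins et al.\ (2009), Balakrishnan et al.\ (2023) and Jin and Syrgkanis (2024). Here the perturbation and the tail events are placed on a subpopulation of adjustable size $u$. Replacing $Y$ by $1-Y$, we may assume $\tau\le1/2$.

\emph{Step 1: construction.} Fix $j\in\{1,2\}$ and $u\in[\tau,1]$. Let $I_1=[0,\tau/2)$, $I_2=[\tau/2,3\tau/2)$ and $I_3=[3\tau/2,1]$. Let $\Phi_l$ be the distribution function of $\frac12\mathrm{Unif}(I_l)+\frac12\mathrm{Unif}[0,1]$. For $x\in[0,1]$, put
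\[
\pi_1(x)=\frac{\tau}{2u}\I(x\le u),\qquad\pi_l(x)=\frac{\{1-\pi_1(x)\}|I_l|}{1-\tau/2}\quad(l=2,3).
\]
Then $\int_0^1\pi_l=|I_l|$ and $\pi_3\ge1/6$.

Cut $[0,u]$ into $4N^3$ equal cells and give each cell a sign. Let $\sigma(x)$ equal this sign on the left half of the cell, its negative on the right half, and zero outside $[0,u]$. For a small absolute constant $c_0\le1/10$, take
\begin{equation}\label{eq:ab}
0\le a\le c_0\min(1,r_ju^{-1/p}),\qquad0\le\beta\le c_0\min\{1,\delta_ju^{-1/p}(u/\tau)^{1/\kappa}\},
\end{equation}
and set
\[
\zeta=\frac{\beta\tau}{u}\,\frac{\sigma}{1+a\sigma},\qquad\pi^\sigma=(\pi_1+\zeta,\ \pi_2,\ \pi_3-\zeta).
\]
This is a probability vector. Given $(G,T,X)$, draw a label $\ell(1)$ from $\pi^\sigma(X)$ and a label $\ell(0)$ from $\pi(X)$. Then draw $Y(t)$ from $\Phi_{\ell(t)}$. The rest of the law $P^\sigma$ depends on $j$.
\begin{itemize}
\item For $j=1$, $S$ is constant. The density of $(G,T,X)$ is $\{1+a\sigma(x)\}/4$ when $(G,T)=(0,1)$, and $1/4$ otherwise. Thus $e=g_0=1/2$, $g_1=1/(2+a\sigma)$ and $F_1=m_1=\sum_l\pi_l^\sigma\Phi_l$.
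\item For $j=2$, $S(t)=\ell(t)$. The covariate $X$ is uniform, $\Pr(T=1\mid X)=\{1+a\sigma(X)\}/2$, and $G$ is an independent fair coin. Thus $g_t=1/2$, $F_t=\Phi_S$ and $m_1=\sum_l\pi_l^\sigma\Phi_l$.
\end{itemize}
In both cases Assumptions~\ref{a:id} and \ref{a:pos} hold, $\nu=1/2$, $X$ is uniform given $G=1$, and $\alpha_1=2/(1+a\sigma)$. Let $P^\circ$ be the law with $a=\beta=0$, and let $\hat\eta$ consist of its nuisance functions.

\emph{Step 2: membership in $\mathcal P_N$.} The perturbed score has $L^p$ error at most $au^{1/p}\le r_j$. For $x\le u$, the total variation distance between $\pi^\sigma$ and $\pi$ is $|\zeta|\le C\beta\tau/u$. Their squared Hellinger distance is at most $\zeta^2/\pi_1+\zeta^2/\pi_3\le C\beta^2\tau/u$. Neither distance increases on passing from labels to outcomes. Hence each perturbed outcome law has $L^p$ error at most $C\beta(\tau/u)^{1/\kappa}u^{1/p}\le\delta_j$, in total variation if $\kappa=1$ and in Hellinger distance if $\kappa=2$. When $j=1$, the bound for $m_1$ uses $\delta_1\le\delta_2$.

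Put $B=a\beta\tau/\{2(1-a^2)\}\le\tau/100$. Then $\int_0^1\zeta=-2B$, so on $[0,1]$,
\[
H_0(q)=q,\qquad H_1(q)=q-2B\{\Phi_1(q)-\Phi_3(q)\}.
\]
Both densities lie in $[1/2,2]$, and $H_1(q)=q-B$ on $I_2$. Hence $(P^\sigma,\hat\eta)$ and $(P^\circ,\hat\eta)$ belong to $\mathcal P_N$, with $J_0=J_1=1$. Moreover, $\Delta_\tau=B$ under every $P^\sigma$, and $\Delta_\tau=0$ under $P^\circ$.

\emph{Step 3: indistinguishability.} We have $(1+a\sigma)\pi^\sigma=(1+a\sigma)\pi+(\beta\tau/u)\,\sigma\cdot(1,0,-1)$. So the density of $W$ under $P^\sigma$ equals its density under $P^\circ$ plus $\sigma(X)$ times a fixed function. Draw the cell signs independently and uniformly. On the event that no two $X_i$ share a cell, the average of the product densities equals the product density under $P^\circ$. Therefore
\begin{equation}\label{eq:tv}
\mathrm{TV}\big\{\E_\sigma(P^\sigma)^N,\ (P^\circ)^N\big\}\le1/(4N).
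\end{equation}

\emph{Step 4: proof of (ii).} Let $u$ attain the maximum in \eqref{eq:omega} at $v=\tau$, and take $a$ and $\beta$ as large as \eqref{eq:ab} allows. Then $B\ge c_0^2\omega_j(\tau)/2$. By \eqref{eq:tv} and the two-point testing bound, any estimator errs by at least $B/2$, with probability at least $3/8$, under $P^\circ$ or under some $P^\sigma$.

For the term $\sqrt{\tau/N}$, start from $P^\circ$ with $j=1$ and $u=\tau$, but make $Y(0)$ uniform and independent of everything else. Compare this with the law in which the density of $X$ is changed to $1+\gamma\{\I(x\le\tau)-\tau\}$, where $\gamma=c_0(N\tau)^{-1/2}$. The nuisance functions are the same. The chi-square divergence per observation is at most $c_0^2/N$, so the product laws are within $1/4$ in total variation. The probability of $\ell(1)=1$ rises by $\gamma\tau(1-\tau)/2$, and the other two label probabilities fall proportionally. Hence $H_1(\tau)$ rises by an amount between $\gamma\tau/12$ and $\gamma\tau/4$. Both laws belong to $\mathcal P_N$, and their values of $\Delta_\tau$ differ by at least $c\sqrt{\tau/N}$. The largest of the three lower bounds gives (ii).

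\emph{Step 5: the third term of $\Gamma_N$ must vanish.} Suppose that $\check\Delta$ satisfies \eqref{eq:eff} along every sequence in $\mathcal P_N$. Choose $u,a,\beta$ as at the start of Step 4. At the quantiles we have $1-m_t\ge1/8$, so $V_\tau\asymp\tau$ by Proposition~\ref{p:var}. Thus $\sqrt{N/V_\tau}(\check\Delta-\Delta_\tau)$ is asymptotically standard normal under $P^\circ$ and under every sequence $P^\sigma$. In particular, the probability of $\{\check\Delta\le B\}$ under $P^\sigma$ tends to $1/2$, uniformly in $\sigma$. By \eqref{eq:tv}, it also tends to $1/2$ under $P^\circ$. This forces $B=o(\sqrt{\tau/N})$, and so $\omega_j(\tau)=o(\sqrt{\tau/N})$.

\emph{Step 6: the second term of $\Gamma_N$ must vanish.} Take $u=\tau$. Set one of $a,\beta$ to zero and the other to its upper bound in \eqref{eq:ab}. Now $B=0$, and all the quantiles equal $\tau$. Write $\phi^\circ$ and $\phi^\sigma$ for $\phi_\tau$ under the two laws.

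Under $P^\circ$, the statistic $\check\Delta+\PN\phi^\circ$ is $o_p(\sqrt{\tau/N})$. By \eqref{eq:tv} the same holds under the mixture, and hence under some sequence $P^\sigma$. Along that sequence, \eqref{eq:eff} gives
\begin{equation}\label{eq:diff}
\PN(\phi^\sigma-\phi^\circ)=o_p(\sqrt{\tau/N}).
\end{equation}
The summands are bounded. They have mean zero by \eqref{eq:dr}, since either the scores or the outcome functions in $\hat\eta$ are correct. We now bound their variance from below.
\begin{itemize}
\item If $\beta=0$, then $|\phi^\sigma-\phi^\circ|=2|\alpha_1-2|\{1-F_1(\tau\mid Z)\}\ge a/2$ on $\{G=0,T=1,X\le\tau,Y\le\tau\}$.
\item If $a=0$, then $|\phi^\sigma-\phi^\circ|=|\zeta|=\beta$ on $\{G=1,T=0,X\le\tau\}$.
\end{itemize}
Both events have probability at least $c\tau$, so the variance is at least $c(a+\beta)^2\tau$. If $a+\beta$ stayed away from zero along a subsequence, Lindeberg's theorem would contradict \eqref{eq:diff}, because $N\tau\to\infty$. Thus $r_j\tau^{-1/p}\to0$ and $\delta_j\tau^{-1/p}\to0$. Steps 5 and 6 apply to $j=1,2$, so $\Gamma_N(\tau)\to0$. \qed

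\subsection{Proof of Corollary~\ref{c:all}}

Assume \eqref{eq:all}, and let $v=\bar\tau$ with $Nv\to\infty$. Then $r_*v^{-1/p}\to0$. Put $\gamma=(2+\kappa)/p$. Applying $\min(1,x)^2\le x^\kappa$ to the second minimum in \eqref{eq:omega} gives
\[
N\omega_j(v)^2/v\le Nr_j^2\delta_j^\kappa\max_{v\le u\le1}u^{1-\gamma}.
\]
If $\gamma\le1$, the right side is $Nr_j^2\delta_j^\kappa\to0$. If $\gamma>1$, it is $O\{(Nv)^{1-\gamma}\}\to0$.

Conversely, the level $\tau=1/2$ forces $r_*\to0$. If $Nr_*^p\to\infty$ along a subsequence, then $\tau=r_*^p$ has $N\tau\to\infty$ and $\Gamma_N(\tau)\ge1$ along it. If $Nr_j^2\delta_j^\kappa\ge c$ along a subsequence, take $\tau=\delta_j^\kappa$. Then $N\tau\ge c/r_j^2\to\infty$, and $u=1$ in \eqref{eq:omega} gives $N\omega_j(\tau)^2/\tau\ge N\tau r_j^2\ge c$. In both cases, setting $\tau=1/2$ off the subsequence gives a sequence along which $\Gamma_N(\tau)\not\to0$. \qed

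\subsection{Proof of Theorem~\ref{t:ci}}

By Lemma~\ref{l:bias}, $\Gamma_N\{\tau\pm d(\bar\tau)\}\le C\Gamma_N(\tau)$ on $\mathcal T_N$ for large $N$. So \eqref{eq:rank} also holds at these shifted levels. Assumption~\ref{a:lin} then gives $J_t(\tau)(\hat q^t_{\tau\pm d}-q_\tau^t)=\pm d\{1+o_p(1)\}$. Hence
\begin{equation}\label{eq:J}
\sup_{\tau\in\mathcal T_N}|\hat J_t(\tau)/J_t(\tau)-1|=o_p(1).
\end{equation}

\emph{Part (i).} Fix $t$, and choose $q^\pm$ with $H(q^\pm)=\tau\pm d(\bar\tau)$. With probability tending to one, $\hat q_\tau\in[q^-,q^+]$. For $q$ in this interval and $b\in\{F,m\}$, monotonicity gives
\[
|\tilde b_q-b_{q_\tau}|\le|\tilde b_{q^-}-b_{q^-}|+|\tilde b_{q^+}-b_{q^+}|+b_{q^+}-b_{q^-}.
\]
Also $|\I(Y\le q)-\I(Y\le q_\tau)|\le\I(q^-<Y\le q^+)$. The estimates used for \eqref{eq:var} now show that, conditionally on each half's good event,
\[
P\sup_{q^-\le q\le q^+}\{U_t(W;q,\tilde\eta)-U_t(W;q_\tau,\eta)\}^2\le C\{r_*\bar\tau^{1-1/p}+v_0+d(\bar\tau)\}=o(\bar\tau).
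\]
Markov's inequality, \eqref{eq:J} and $\PN\psi_{q_\tau}^2=O_p(\bar\tau)$ give $\PN(\hat\phi_\tau-\phi_\tau)^2=o_p(\bar\tau L_\tau^2)=o_p(V_\tau)$. The ratio $\PN\phi_\tau^2/V_\tau$ has mean one and variance at most $CL_\tau^2/(NV_\tau)\to0$. Thus $\hat V_\tau/V_\tau\xrightarrow{p}1$, and coverage follows from Theorem~\ref{t:upper}(ii).

\emph{Part (ii).} Let $\chi$ be the constant $1$, the sign $\xi$, or an independent copy $\xi'$ of that sign. Put
\[
\mathbb B_N^\chi(\tau)=\sqrt N\,\PN(\chi\phi_\tau)/\{L_\tau w(\bar\tau)\}.
\]
Multiplying a class of mass $v$ by $\chi$ gives another class of mass $v$, with the same second moments. So all the bounds on $R_1,R_2,R_3$ hold for the multiplied versions $R_1^\chi,R_2^\chi,R_3^\chi$.

We first control the tails. Talagrand's inequality (Bousquet 2002) states that, for a countable class of centered functions bounded by $M$ with variances at most $\sigma^2$, the supremum $R$ of $|\PN f|$ exceeds $C(\E R+\sigma\sqrt{x/N}+Mx/N)$ with probability at most $e^{-x}$. It applies to $R_1^\chi(v)$ because $\psi_q$ is right-continuous in $q$. Take $x=\min\{2\log\log(16/v),Nv\}$. Then
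\[
\sqrt N R_1^\chi(v)\le C\sqrt{v\log\log(16/v)}
\]
outside an event of probability at most $\{\log(16/v)\}^{-2}+e^{-Nv}$. Sum over dyadic $v\in[\tau_*,2\gamma]$ and use the growth condition on $w$. For each arm and every $x_0>0$,
\begin{equation}\label{eq:tail}
\lim_{\gamma\downarrow0}\limsup_{N\to\infty}\Pr\Big\{\sup_{\tau_*\le\bar\tau\le\gamma}\sqrt N|\PN(\chi\psi_{q_\tau})|/w(\bar\tau)>x_0\Big\}=0 .
\end{equation}

The classes $\{\chi\psi_{t,q}:q\in\mathbb R\}$ have finite bracketing integrals and are therefore Donsker. The three processes $\mathbb B_N^\chi$ are uncorrelated and have the same covariance. On $[\gamma,1-\gamma]$ they thus converge jointly to independent copies of a centered Gaussian process $\mathbb B$. By \eqref{eq:tail} and the portmanteau theorem, $\sup_{\bar\tau\le\gamma}|\mathbb B(\tau)|\to0$ in probability as $\gamma\downarrow0$. So $\mathbb B$ is a tight element of $\ell^\infty(0,1)$, and the three suprema $\sup_{\mathcal T_N}|\mathbb B_N^\chi|$ converge jointly to independent copies of $\|\mathbb B\|_\infty$.

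The norm of a tight centered Gaussian element has no atom in $(0,\infty)$ (Davydov, Lifshits and Smorodina 1998, Theorem 11.1). Here it has none at zero either, because some $V_\tau$ is positive. Hence the distribution function $\mathcal K$ of $\|\mathbb B\|_\infty$ is continuous.

By \eqref{eq:tail} and the Donsker property, $\sup_{\mathcal T_N}\sqrt N|\PN(\chi\psi_{q_\tau})|/w(\bar\tau)=O_p(1)$. Also, $\sqrt v/w(v)$ is bounded. So \eqref{eq:qexp} and \eqref{eq:J} give
\[
M_N:=\sup_{\mathcal T_N}\frac{\sqrt N|\hat\Delta_\tau-\Delta_\tau|}{\hat L_\tau w(\bar\tau)}=\sup_{\mathcal T_N}|\mathbb B_N^1|+o_p(1).
\]
For the multiplier statistic, write $U_t(W;\hat q_\tau,\tilde\eta)-G\tau=\nu\tilde\psi_{\hat q_\tau}+G\{H(\hat q_\tau)-\tau\}$. For each fixed $q$, the function $\xi(\tilde\psi_q-\psi_q)$ has mean zero. The bounds on $R_2^\xi$ and $R_3^\xi$, with \eqref{eq:rank}, therefore give
\[
\PN(\xi\tilde\psi_{\hat q_\tau})=\PN(\xi\psi_{q_\tau})+o_p(\sqrt{\bar\tau/N})
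\]
uniformly on $\mathcal T_N$. In addition, $\PN(\xi G)\{H(\hat q_\tau)-\tau\}=o_p(\bar\tau/\sqrt N)$ uniformly. So the multiplier statistic equals $\sup_{\mathcal T_N}|\mathbb B_N^\xi|+o_p(1)$, and likewise for $\xi'$.

Let $\hat{\mathcal K}$ be the distribution function of this statistic given the data. The joint limit for $\xi$ and $\xi'$ gives $\E\hat{\mathcal K}(x)\to\mathcal K(x)$ and $\E\hat{\mathcal K}(x)^2\to\mathcal K(x)^2$. Hence $\hat{\mathcal K}\to\mathcal K$ in probability, and the convergence is uniform because $\mathcal K$ is continuous. It follows that $\mathcal K(\hat c)\xrightarrow{p}1-\alpha$. Since $\mathcal K(M_N)$ is asymptotically uniform on $[0,1]$, we conclude that $\Pr(M_N\le\hat c)\to1-\alpha$. \qed

\end{document}
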